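# Enumerating Safe Regions of Neural Networks: A Square-Root Threshold for Input Splitting

Claude

*Autonomous unpublished manuscript*

## Abstract

The *AllDNN-Verification* problem asks for the inputs on which a neural network satisfies a safety property. Suppose that this set is a disjoint union of boxes of side at least $\gamma$ in $[0,1]^d$. To cover a $1-\eta$ fraction of it, the known guarantees for sampling-based enumeration need a grid of at least $(d/(\gamma\eta))^d$ cells. We give an algorithm that returns disjoint boxes with the same safety guarantee and tests only $(O(\sqrt d)/\gamma)^d$ boxes whenever $\eta\ge 2^{-\sqrt d}$. In fixed dimension its cost is almost linear in $1/\eta$. It needs no assumption on the safe set, since it competes with the best packing of large boxes inside that set. We also prove that the exponent $1/2$ is optimal for recursive axis-parallel splitting: on some instances, any $(d^{1/2-\kappa}/\gamma)^d$ mostly safe leaves of any splitting tree cover a vanishing fraction of the safe set.

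## Introduction

A verifier for Deep Neural Networks (DNNs) usually reports whether a property can be violated. Repairing a network, or restricting where it is used, also requires knowing where the property holds. Marzari et al. (2024) formalized this task as *AllDNN-Verification*. It is #P-hard, and they proposed the approximation method $\epsilon$-ProVe, which splits the domain recursively down to precision $\epsilon$ and classifies each box by sampling.

Their main theorem (Theorem 4) assumes that the safe set can be partitioned into boxes of side at least $\gamma=k\epsilon$. For a safety level $R>1-\epsilon^d$, it states that with high probability the output has at least $((k-2)/k)^d$ times the safe volume, and that a fraction $R$ of each returned box is safe. The closest later result is RF-ProVe (Marzari et al. 2025). It returns overlapping boxes and obtains the same coverage factor under the same partition assumption, using enough samples to test each of the $\epsilon^{-d}$ grid cells.

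In both analyses, coverage is bought by refining the whole grid. Coverage $1-\eta\ge 1/2$ requires $k\ge d/\eta$, so the resulting cost bound is at least $(d/(\gamma\eta))^d$. A cost of about $\gamma^{-d}$ is natural, because the safe set can have that many pieces. We ask how much of the remaining factor $(d/\eta)^d$ is needed.

Our contributions, for any fixed $\kappa>0$, are these:

- **Cost independent of the precision (Theorem 5).** We return disjoint $\epsilon$-aligned boxes, as $\epsilon$-ProVe does, with a cost bound that does not depend on $\epsilon$. The factor $(d/\eta)^d$ becomes $(O(\sqrt d))^d$ for $\eta\ge2^{-\sqrt d}$, and $O(\eta^{-1-\kappa})$ for fixed $d$. The partition assumption and the restriction on $R$ are both removed.
- **Overlapping outputs (Proposition 6).** If the boxes may overlap, as in RF-ProVe, the factor becomes $2^{O(d)}\eta^{-1-\kappa}$.
- **A matching lower bound (Theorem 7).** No splitting heuristic can replace $\sqrt d$ by $d^{1/2-\kappa}$, even with full knowledge of the network and unlimited time to choose its cuts.

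## Preliminaries

### AllDNN-Verification

We normalize the input domain to $[0,1]^d$ and encode the property in a single output of the network $\mathcal N$. The safe set is
$$\Gamma=\{x\in[0,1]^d:\mathcal N(x)\ge0\}.$$
We write $|X|$ for the volume of a region $X$ and ignore null sets. Thus two boxes *meet* if their intersection has positive volume, and are *disjoint* otherwise.

All boxes are axis-parallel. A box is *$\gamma$-bounded* if all its sides have length at least $\gamma$, and *$\epsilon$-aligned* if all its endpoints are multiples of $\epsilon$. A box $v$ is *$R$-safe* if $|v\cap\Gamma|\ge R|v|$. For a family $\mathcal R$ of boxes, $\|\mathcal R\|$ is the volume of its union.

**Definition 1.** $\mathrm{OPT}_\gamma$ is the supremum of $\|\mathcal B\|$ over families $\mathcal B$ of disjoint $\gamma$-bounded boxes contained in $\Gamma$.

This is the optimum of the rectilinear under-approximation problem of Marzari et al. (2024). Under their partition assumption, $\mathrm{OPT}_\gamma=|\Gamma|$.

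**Definition 2.** A *splitting tree* is a finite binary tree of boxes in which each internal node is divided into its two children by an axis-parallel hyperplane. It is a *halving tree* if every cut is at a midpoint.

### Related Work

Sound preimage approximations can be computed by linear relaxation (Kotha et al. 2023; Zhang et al. 2024), or by verifying the leaves of regression trees (Li et al. 2026). In learning theory, Blanc et al. (2021) properly learn Boolean decision trees, and Black et al. (2026) study the number of queries needed to recover box partitions of a finite point set. Fat objects have linear-size binary space partitions in each fixed dimension (de Berg 2000). Our concern is the dependence on the dimension, for approximation in volume.

We borrow several ideas. Optimizing over dyadic trees by dynamic programming is due to Donoho (1997) and Blanchard et al. (2007). Limiting the total refinement over all coordinates is the principle of sparse grids (Smolyak 1963). Lemmas 3 and 4 are geometric relatives of the quadratic simulation of rectangle partitions by protocols (Aho, Ullman, and Yannakakis 1983). The lower bound adapts the pointer function of Göös, Pitassi, and Watson (2018), with the pointers hidden by polynomial secret sharing (Shamir 1979).

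## Dyadic Enumeration: A Provable Approach

Take a grid whose side is about $\gamma/\sqrt d$, and a $\gamma$-bounded safe box $B$. Almost every cell that meets $B$ also crosses its boundary, so keeping only whole cells loses almost all of $B$. However, a typical such cell is crossed by only $O(\sqrt d)$ faces of $B$. We will show that boxes with at most $A$ faces in a cell can be separated using $O(A^2)$ further halvings on average. For $A=O(\sqrt d)$, this costs only a constant factor per dimension.

### Probabilistic Test

To test a box, we draw $n$ independent uniform points from it and *accept* it if all of them are safe. This is the tolerance-limit test of Wilks (1942), also used by $\epsilon$-ProVe.

**Lemma 1.** *Test a fixed family of at most $T$ boxes with*
$$n=\left\lceil \frac{\ln (T/(1-\alpha))}{1-R}\right\rceil. \tag{1}$$
*Almost surely, every box contained in $\Gamma$ is accepted. With probability at least $\alpha$, every accepted box is $R$-safe.*

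*Proof.* The first claim is immediate. A box that is not $R$-safe is accepted with probability at most $R^n\le e^{-(1-R)n}\le(1-\alpha)/T$. Take a union bound. ∎

### Computation of Safe Regions

Let $\epsilon\le\sigma$ be powers of $1/2$, and let $L\ge0$ be an integer. A *cell* is a cube of the grid of side $\sigma$. A *candidate* is an $\epsilon$-bounded box obtained from a cell by at most $L$ halvings. There are $\binom{L+d}{d}$ ways to distribute at most $L$ halvings among the coordinates, so the number of candidates is at most
$$M=\sigma^{-d}\,2^L\binom{L+d}{d}. \tag{2}$$

**Algorithm 1.**

1. Test every candidate.
2. Process the candidates $v$ in increasing order of volume.
   - If $v$ is accepted, set $\mathrm{val}(v)=|v|$.
   - Otherwise, let $\mathrm{val}(v)$ be the maximum of $\mathrm{val}(v')+\mathrm{val}(v'')$ over the halvings of $v$ into candidates $v',v''$. If there is no such halving, set it to $0$.
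3. From each cell, follow the maximizing halvings and stop at accepted boxes. Return the family $\mathcal R$ of accepted boxes reached.

The returned boxes are leaves of one splitting tree of $[0,1]^d$, so they are disjoint. By induction, $\mathrm{val}(v)$ is the largest total volume of accepted leaves in a halving tree of candidates rooted at $v$. The algorithm uses at most $nM$ network evaluations and $O(dnM)$ further arithmetic operations.

### Theoretical Guarantees

Coverage rests on the following geometric statement. Here $\mathrm{Bin}$ denotes a binomial random variable.

**Proposition 2.** *Let $\lambda\ge2$, and let $U\subseteq[0,1]^d$ be a union of disjoint, $\epsilon$-aligned, $\lambda\sigma$-bounded boxes. For every integer $A\ge1$, there are halving trees of candidates, one in each cell, whose leaves inside $U$ have total volume at least $(1-\Delta)|U|$, where*
$$\Delta=\Pr[\mathrm{Bin}(d,2/\lambda)>A]+(1+2/\lambda)^d\,\Pr[\mathrm{Bin}(L,1/2)<3A^2].$$

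The proof uses two lemmas. If $B=\prod_i[a_i(B),b_i(B)]$ meets a box $v$, call an endpoint $a_i(B)$ or $b_i(B)$ *active in $v$* when it lies in the interior of the $i$-th side of $v$.

**Lemma 3.** *Suppose that $m\ge2$ disjoint boxes meet $v$, each with at most $A$ active endpoints. Then there are a coordinate $i$ and an endpoint $\theta$ of one of the boxes such that each of the halfspaces $x_i\le\theta$ and $x_i\ge\theta$ contains at least $(m-1)/(2A)$ of the boxes.*

*Proof.* Let $\mu$ be the maximum, over $i$ and endpoints $\theta$, of the smaller of the two counts. Any two of the boxes are separated in some coordinate $i$, say $b_i(B)\le a_i(B')$. Both of these endpoints are active, because both boxes meet $v$.

Fix $\mu$ boxes with the smallest values of $b_i$, and $\mu$ boxes with the largest values of $a_i$. Then $B$ belongs to the first group or $B'$ belongs to the second. Otherwise $\theta=b_i(B)$ would have $\mu+1$ boxes on each side.

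The number of pairs separated in coordinate $i$ is therefore at most $\mu$ times the number of active endpoints in that coordinate. Summing over $i$ gives $\binom m2\le\mu Am$. ∎

**Lemma 4.** *Let $\mathcal B$ be a family of disjoint, $\epsilon$-aligned, $\sigma$-bounded boxes meeting a cell $Q$, each with at most $A$ endpoints active in $Q$. Call a box settled if it lies inside a member of $\mathcal B$ or meets no member. There is a halving tree of candidates rooted at $Q$ whose unsettled leaves have total volume at most $|Q|\Pr[\mathrm{Bin}(L,1/2)<3A^2]$.*

*Proof.* A $\sigma$-bounded box has at most one endpoint active in $Q$ in each coordinate. Hence each member of $\mathcal B$ contains neighborhoods, relative to $Q$, of at least $2^{d-A}$ corners of $Q$. Disjoint boxes cannot share such a corner, so $\mathcal B$ has at most $2^A$ members.

We build the tree in rounds. A round starts at an unsettled node, met by $m$ members, and chooses a hyperplane $x_i=\theta$. If $m\ge2$, use Lemma 3. If $m=1$, use an active endpoint of the only member. Then halve repeatedly in coordinate $i$. On each branch, the round ends as soon as $\theta$ is not interior to the $i$-th side. The branch stops if its node is then settled. Since $\theta$ is a multiple of $\epsilon$, a side of length $\epsilon$ is never halved.

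A round with $m\ge2$ multiplies $m-1$ by at most $1-1/(2A)$. As $2^Ae^{-A}<1$, at most $2A^2$ rounds are needed to reach $m\le1$. At most $A$ more rounds remove the active endpoints of the last member. Every branch therefore stops within $3A^2$ rounds.

At each halving, at most one child has $\theta$ in the interior of its side. So along the path of a uniform point of $Q$, each step ends a round with conditional probability at least $1/2$. The probability that the path has not stopped after $L$ steps is at most $\Pr[\mathrm{Bin}(L,1/2)<3A^2]$. Truncate the tree at depth $L$. ∎

*Proof of Proposition 2.* In each cell, apply Lemma 4 to those boxes of $U$ that meet the cell and have at most $A$ active endpoints there. Volume is lost in two ways.

First, a point of a box $B$ may lie in a cell where $B$ has more than $A$ active endpoints. For a uniform point of $B$, the coordinates contribute an active endpoint independently, each with probability at most $2/\lambda$. This gives the first term of $\Delta$.

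Second, a point may lie in an unsettled leaf. An interval of length $a\ge\lambda\sigma$ meets grid intervals of total length at most $a+2\sigma\le(1+2/\lambda)a$. The cells meeting $U$ thus have total volume at most $(1+2/\lambda)^d|U|$. Lemma 4 gives the second term. ∎

We can now state the main result. Logarithms written $\log$ are in base $2$.

**Theorem 5.** *For every $\kappa>0$ there is a constant $C$ with the following property. Let $\gamma,\eta,\alpha,R\in(0,1)$, let $\epsilon$ be a power of $1/2$ with $k=\gamma/\epsilon\ge3$, and put*
$$T=\left(\frac{C\sqrt d}{\gamma}\right)^{d}\eta^{-1-\kappa}\;2^{\,C(d\log(1/\eta))^{2/3}}.$$
*For explicit choices of $\sigma$ and $L$, Algorithm 1 tests at most $T$ boxes, with $n$ samples each as in (1). On every instance it returns a family $\mathcal R$ of disjoint, $\epsilon$-bounded, $\epsilon$-aligned boxes such that:*

1. *(coverage) almost surely, $\|\mathcal R\|\ge(1-\eta)\left(\frac{k-2}{k}\right)^d\mathrm{OPT}_\gamma$;*
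2. *(safety) with probability at least $\alpha$, every box of $\mathcal R$ is $R$-safe.*

*Neither $T$ nor $n$ depends on $\epsilon$. In particular, taking $\epsilon\le\gamma\eta/(2d)$ gives $\|\mathcal R\|\ge(1-2\eta)\mathrm{OPT}_\gamma$ within the same bounds.*

For $\eta\ge2^{-\sqrt d}$, the bound simplifies to $T\le(C'\sqrt d/\gamma)^d$. To compare the guarantees at equal cost, allow each method $(k_0/\gamma)^d$ boxes. This fixes the precision of the earlier analyses at $\gamma/k_0$, while ours remains free.

| Regime | Earlier coverage guarantee | Theorem 5 |
|---|---|---|
| $k_0=C'\sqrt d$, $d\to\infty$ | $e^{-\Theta(\sqrt d)}$ | $1-2^{1-\sqrt d}$ |
| $d$ fixed, $k_0\to\infty$ | $1-\Theta(1/k_0)$ | $1-k_0^{-d+o(1)}$ |

These are worst-case bounds, and an adaptive method may do better on a particular instance. If the sampling test is replaced by a sound and complete verifier, the same proof gives entirely safe boxes with at most $T$ verifier calls.

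*Proof of Theorem 5.* Take any family $\mathcal B$ of disjoint $\gamma$-bounded boxes inside $\Gamma$. As in Lemma 3 of Marzari et al. (2024), round all endpoints inward to multiples of $\epsilon$. Each side loses at most $2\epsilon$. The new boxes are $\gamma/3$-bounded, and their union $U$ satisfies $|U|\ge(1-2/k)^d\|\mathcal B\|$.

*Parameters.* Let $\ell=\log(1/\eta)$ and $\nu=\sqrt{1+\kappa}$. Define $z\in(0,1)$ by $(1+z)/2=2^{-1/\nu}$, and set
$$b=\lceil(\ell^2/d)^{1/3}\rceil,\qquad \lambda=2e\,2^b\sqrt d,\qquad A=\lceil\sqrt d+\ell/b\rceil,$$
$$L=\left\lceil\nu\left(\ell+1+d+3A^2\log(1/z)\right)\right\rceil.$$
Let $\sigma$ be the largest power of $1/2$ that is at most $\gamma/(3\lambda)$. If this is smaller than $\epsilon$, use $\sigma=\epsilon$ instead. In both cases $1/\sigma\le6\lambda/\gamma$.

*Coverage.* If $\sigma=\epsilon$, then $U$ is a union of accepted cells and is covered entirely. Otherwise Proposition 2 applies. The first term of $\Delta$ is at most
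$$\left(\frac{2ed}{\lambda(A+1)}\right)^{A+1}\le2^{-b(A+1)}\le\eta/2.$$
By Markov's inequality applied to $z^{\mathrm{Bin}(L,1/2)}$, the second term is at most
$$2^d z^{-3A^2}2^{-L/\nu}\le\eta/2.$$
Almost surely all candidates inside $\Gamma$ are accepted, so the optimality of the dynamic program gives $\|\mathcal R\|\ge(1-\eta)|U|$. Taking the supremum over $\mathcal B$ proves item 1.

*Cost and safety.* Apply $\binom{L+d}{d}y^d(1-y)^L\le1$ with $1-y=2^{1-\nu}$. Then (2) gives
$$M\le(6\lambda/\gamma)^d\,2^{O(d)}\,2^{\nu L},$$
with constants depending only on $\kappa$. Our choices satisfy
$$bd\le d+(d\ell)^{2/3},\qquad A^2=O\big(d+(d\ell)^{2/3}\big),\qquad \nu L=(1+\kappa)\ell+O(d+A^2).$$
Hence $M\le T$ for a suitable $C$, and item 2 follows from Lemma 1. The last assertion follows from $(1-2/k)^d\ge1-2d/k$. ∎

The factor $\sqrt d$ disappears if the boxes need not belong to one tree.

**Proposition 6.** *In the setting of Theorem 5, return all accepted candidates. For suitable $\sigma$ and $L$, the coverage and safety guarantees hold with $T=(C/\gamma)^d\eta^{-1-\kappa}$. After multiplying $n$ by at most $C^d\eta^{-\kappa}$, with probability at least $\alpha$ the union of the output also has a safe fraction of at least $R$.*

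*Proof.* Round the boxes and choose $\sigma$ as above, now with $\lambda=2$. The case $\sigma=\epsilon$ is again immediate.

Otherwise, let $x$ be uniform in a rounded box $B$. Let $\xi_i$ be the least $j\ge0$ such that the dyadic interval of length $\sigma2^{-j}$ containing $x_i$ lies in the $i$-th side of $B$. Alignment gives $\sigma2^{-\xi_i}\ge\epsilon$. If $\sum_i\xi_i\le L$, then $x$ lies in a candidate inside $B$.

The $\xi_i$ are independent and $\Pr[\xi_i>j]\le2^{-j}$, so $\mathbb E\,2^{\xi_i/\nu}\le C_1$ for a constant $C_1$ depending on $\kappa$. Thus
$$\Pr\Big[\sum_i\xi_i>L\Big]\le C_1^d\,2^{-L/\nu}\le\eta\qquad\text{for }L=\lceil\nu(\ell+d\log C_1)\rceil.$$
The count of candidates and the safety of each box follow as before.

Finally, each point lies in at most $S=\binom{L+d}{d}\le C^d\eta^{-\kappa}$ candidates. Testing with $(1-R)/S$ in place of $1-R$ bounds the unsafe fraction of the union by $1-R$. ∎

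## Optimality Among Splitting Methods

The next theorem applies to Algorithm 1, and to $\epsilon$-ProVe with any rule for choosing the coordinate and position of a cut.

**Theorem 7.** *For every $\kappa>0$ there is $\gamma_0>0$ such that, for all sufficiently large $d$ and all $\gamma\le\gamma_0$, some ReLU network has the following properties. Its safe set can be partitioned into $\gamma$-bounded boxes. In every splitting tree of $[0,1]^d$, any family of at most $(d^{1/2-\kappa}/\gamma)^d$ leaves that are $\frac12$-safe covers only an $O(1/\log^2d)$ fraction of the safe set.*

The safe set will have almost $\sqrt d$ parts, each tied to its own shifted grid. To cover a point, a tree must nearly determine its cell in the correct grid. We arrange that the tree learns little about which grid is correct until it has done so. It must therefore try many grids, and this makes its leaves small.

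### The Construction

Fix an integer $D\ge\max\{7,4/\kappa\}$ and the constants
$$\delta=1/D,\qquad K=16D,\qquad h=2D,\qquad r=4D^2.$$
Asymptotic notation refers to $d\to\infty$ with $D$ fixed. Choose a prime $q\in[\sqrt d,2\sqrt d]$, put $N=rq$, and choose a prime $p\in[N,2N]$. Set
$$t=\lfloor d^{1/2-\delta}\rfloor,\quad w=\lfloor d/N\rfloor,\quad u=\lceil\ln^2d\rceil,\quad s=\lfloor t/u^2\rfloor,\quad \beta=u^3/t.$$
Note that $t=o(q)$ and $ut=o(w)$.

We work in $X=[0,K]^d$ and rescale at the end. Group the coordinates into $N$ *blocks* of size $w$, leaving fewer than $N$ coordinates unused.

**Grids.** For $j\in[t]$, grid $j$ cuts coordinate $c$ at $\theta_{c,j}+1,\dots,\theta_{c,j}+K-2$, where $\theta_{c,j}\in[0,1)$. This gives $K-1$ intervals with lengths in $[1,2]$. We choose the shifts so that the following holds.

> **(G1)** For every set $J$ of $s$ grids, in all but at most $t$ coordinates, every subinterval of $[1,K-1]$ of length $\beta$ contains a cut point of a grid in $J$.

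Independent uniform shifts work. Divide $\mathbb R/\mathbb Z$ into $\lceil2/\beta\rceil$ equal arcs. A coordinate can fail for $J$ only if the shifts of $J$ miss an arc, which has probability at most $\lceil2/\beta\rceil e^{-\beta s/3}\le d^{-2}$. The probability that some $J$ has $t$ failing coordinates is at most $2^td^td^{-2t}<1$.

**Symbols.** We also fix a function $\varphi:[K-1]^w\to\mathbb F_p$ with this property.

> **(G2)** Under every product distribution whose atoms have mass at most $0.9^u$, each value of $\varphi$ has probability between $(1-1/N)/p$ and $(1+1/N)/p$.

A random function works. Put $\tau=1/(2Np)$. The distributions in question have fewer than $Kw$ parameters, so their class contains a $\tau$-net in total variation of size $\exp(O(w\log d))$. For one member of the net and one value, Hoeffding's inequality bounds the probability of a deviation above $\tau$ by $2\exp(-2\tau^2/0.9^u)$. Since $0.9^{-u}$ grows faster than every polynomial in $d$, a union bound proves the claim.

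The *symbol* $y_{i,j}(x)$ is $\varphi$ applied to the indices of the grid-$j$ intervals containing the coordinates of $x$ in block $i$.

A coordinate is *$j$-ambiguous* in a box $v$ if no interval of grid $j$ contains more than $9/10$ of that side of $v$. A block is *$j$-open* in $v$ if at least $u$ of its coordinates are $j$-ambiguous. For $x$ uniform in $v$, symbols of different blocks are independent. If block $i$ is $j$-open, then (G2) applies to $y_{i,j}(x)$.

**Lines.** Index the blocks by $[r]\times\mathbb Z_q$. The *line* of slope $j\in[t]$ and intercept $b\in\{0,\dots,q-1\}$ is $\{(a,b+aj):a\in[r]\}$. The $q$ lines of one slope partition the blocks. Since $q$ is prime, lines of different slopes share at most one block. Each line therefore meets $r$ lines of any other slope.

A line of slope $j$ is *marked* at $x$ if its symbols $y_{i,j}(x)$, listed for $a=1,\dots,r$, are the values at $1,\dots,r$ of a polynomial over $\mathbb F_p$ of degree less than $r-h$. Any $r-h$ of these symbols have exactly one completion that marks the line.

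Let $\Pi$ be the set of families of pairwise disjoint lines, one of each slope. Define $\Pi_j$ in the same way with slope $j$ omitted. These sets are nonempty because $rt=o(q)$. For $\pi\in\Pi_j$, let $F(\pi)$ be the set of the $N-r(t-1)$ blocks outside its lines.

**The safe set.** Assign distinct elements of $\mathbb F_p$ to the blocks, and let $N_0=N-3rt$. For $\pi\in\Pi_j$, let $\mathcal C_\pi$ be the set of polynomials of degree less than $N_0+t$ whose top $t$ coefficients list the intercepts of $\pi$ by slope, with $0$ for slope $j$. The other $N_0$ coefficients are free.

Define $\Gamma_{j,\pi}$ as the set of $x\in X$ satisfying three conditions:

- **(i)** Every line of $\pi$ is marked.
- **(ii)** The symbols $y_{i,j}(x)$, $i\in F(\pi)$, are the values of a polynomial in $\mathcal C_\pi$.
- **(iii)** For each line of slope $j$, its symbols $y_{i,j}(x)$ with $i\in F(\pi)$ have no completion that marks it.

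Put $\Gamma_j=\bigcup_{\pi\in\Pi_j}\Gamma_{j,\pi}$ and $\Gamma=\bigcup_j\Gamma_j$.

**Lemma 8.** *The sets $\Gamma_{j,\pi}$ are pairwise disjoint, and $\Gamma$ can be partitioned into $1$-bounded boxes.*

*Proof.* Membership in $\Gamma_{j,\pi}$ depends on one symbol per block. The set is therefore a union of cells of a product grid that uses a single grid in each block. These cells are $1$-bounded.

For $j\ne j'$, a point of $\Gamma_j$ has a marked line of slope $j'$ by (i), whereas a point of $\Gamma_{j'}$ has none by (iii).

If a point lies in both $\Gamma_{j,\pi}$ and $\Gamma_{j,\pi'}$, the two polynomials in (ii) agree on at least $N-2rt\ge N_0+t$ elements. They are then equal, and so $\pi=\pi'$. ∎

### Volume Estimates

Let $Z_\pi$ be the set of points at which all lines of $\pi$ are marked. Define
$$\psi(v)=\sum_{\pi\in\Pi}|v\cap Z_\pi|,\qquad g=2rt+r,\qquad \omega=p^{h-g}/q.$$
Each set $F(\pi)$ has $N_0+g$ blocks. The measure $\psi$ does not depend on $j$, and we compare every $\Gamma_j$ with it.

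**Lemma 9.**

*(a) We have $|\Gamma|=\Omega(t\,\omega\,\psi(X))$ and $|\Gamma|\ge e^{-o(d)}|X|$.*

*(b) If a box $v$ has at least $\delta N-1$ blocks that are $j$-open, then $|v\cap\Gamma_j|=O(\omega\,\psi(v))$ and $|v\cap\Gamma_j|\le|v|/(4t)$.*

*Proof.* (a) In $X$, every block is open for every grid. By (G2), an event depending on one symbol per block has between $1/4$ and $3$ times the probability it would have for independent uniform symbols.

Call $\pi\in\Pi_j$ *good* if every line of slope $j$ has fewer than $D$ blocks outside $F(\pi)$. Choose $\pi$ uniformly. Given all its other lines, each line of $\pi$ is uniform among at least $q-rt\ge q/2$ choices. At most $r$ of these meet a given line of slope $j$. By the chain rule and a union bound, $\pi$ fails to be good with probability at most
$$q\,t^D(2r/q)^D=O(q/d)=o(1).$$

Fix a good $\pi$ and consider uniform symbols. Conditions (i) and (ii) involve different blocks and have probabilities $p^{-h(t-1)}$ and $p^{-g}$. Given both, the polynomial in (ii) is uniform in $\mathcal C_\pi$, so any $r\le N_0$ of its values are independent and uniform. On a given line, (iii) then fails with probability at most $p^{r-h}/p^{r-D}=p^{-D}$. Since $qp^{-D}=o(1)$, we obtain
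$$|\Gamma_j|=\Omega\big(\#\Pi_j\cdot p^{-h(t-1)-g}\,|X|\big).$$
On the other hand, $\#\Pi\le q\,\#\Pi_j$, so $\psi(X)\le3q\,\#\Pi_j\cdot p^{-ht}|X|$. Thus $|\Gamma_j|=\Omega(\omega\psi(X))$, and summing over $j$ gives the first claim. The second holds because $(ht+g)\log p=o(d)$.

(b) Let $x$ be uniform in $v$, and fix $\pi\in\Pi_j$. The set $F(\pi)$ contains at least $\delta N-1-rt\ge g$ blocks that are $j$-open. Choose $g$ of them. The symbols in the other $N_0$ blocks of $F(\pi)$ determine the values that (ii) requires in these $g$ blocks. So (ii) has probability at most $3p^{-g}$, independently of (i). Dropping (iii) gives
$$|v\cap\Gamma_j|\le3p^{-g}\sum_{\pi\in\Pi_j}|v\cap Z_\pi|. \tag{3}$$
As $\#\Pi_j\le p^t$ and $g\ge2t$, this is at most $|v|/(4t)$.

Next, $\delta N=2hq$. Lines of slope $j$ with fewer than $h$ open blocks account for at most $hq$ open blocks. Hence at least $(hq-1)/r$ lines of slope $j$ have $h$ or more open blocks. For each $\pi\in\Pi_j$, at most $rt=o(q)$ of these meet a line of $\pi$. Each of the remaining $\Omega(q)$ lines is marked with probability at least $p^{-h}/4$, independently of $Z_\pi$. Adding such a line to $\pi$ gives a member of $\Pi$, and different choices give different members. Therefore
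$$\psi(v)=\Omega(qp^{-h})\sum_{\pi\in\Pi_j}|v\cap Z_\pi|.$$
Together with (3), this proves (b). ∎

### Large Leaves Cover Little

Fix any splitting tree of $X$. A block is *$j$-resolved* at a node if it fails to be $j$-open at that node or at an ancestor. Grid $j$ is *exposed* at a node if more than $(1-\delta)N$ blocks are $j$-resolved there. Exposure passes to descendants, and no grid is exposed at the root.

Lemma 9(b) applies at every node where $j$ is not exposed. It also applies at a node where $j$ first becomes exposed, because one cut changes at most one block.

Call a point *typical* if at most $\delta d$ of its coordinates lie outside $[4,K-4]$. Put $V=d^{-(1/2-3\delta)d}$.

**Lemma 10.** *A node that contains a typical point and has at least $2us$ exposed grids has volume at most $V$.*

*Proof.* Choose $2us$ exposed grids. Each has fewer than $\delta N$ unresolved blocks. So at least $(1-2\delta)N$ blocks are resolved for at least $us$ of these grids.

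Fix such a block and $us$ grids for which it is resolved. For each of these grids $j$, let $v_j$ be the first node on the path from the root at which the block is not $j$-open. Order the grids by the depth of $v_j$, breaking ties arbitrarily, and divide them into $u$ consecutive batches of size $s$.

Discard the coordinates of the block that are $j$-ambiguous at $v_j$ for one of these grids. There are at most $u^2s\le t$ of them. Also discard the exceptions to (G1) for each batch. In total, at most $(u+1)t=o(w)$ coordinates are discarded.

Consider a remaining coordinate in which the typical point lies in $[4,K-4]$. At the first $v_j$, more than $9/10$ of the side lies in one grid interval. The side thus has length less than $3$, and it lies in $[1,K-1]$.

Let $I$ be the side at the end of a batch other than the last, and suppose that $|I|\ge5\beta$. By (G1), the middle fifth of $I$ contains a cut point of some grid $j$ in the next batch. At $v_j$, more than $9/10$ of the current side lies on one side of this point. Its length is therefore at most
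$$\frac{10}{9}\cdot\frac35\,|I|=\frac23\,|I|.$$
Since $3(2/3)^{u-1}\le5\beta$, the final side has length at most $5\beta$.

Over all blocks, this applies to at least $(1-3\delta-o(1))d$ coordinates. The volume is at most $K^d(5\beta)^{(1-3\delta-o(1))d}$. This is at most $V$ for large $d$, because $\beta=d^{-1/2+\delta+o(1)}$ and $(1/2-\delta)(1-3\delta)>1/2-3\delta$. ∎

**Lemma 11.** *The $\frac12$-safe leaves of volume greater than $V$ cover an $O(1/u)$ fraction of $\Gamma$.*

*Proof.* A uniform coordinate lies outside $[4,K-4]$ with probability $\delta/2$. By Hoeffding's inequality, the leaves without a typical point have total volume at most $e^{-\delta^2d/2}|X|$. This is $e^{-\Omega(d)}|\Gamma|$ by Lemma 9(a).

Let $v$ be any other leaf in the statement. By Lemma 10, it has fewer than $2us$ exposed grids. By Lemma 9(b), the unexposed grids contribute at most $|v|/4\le|v\cap\Gamma|/2$ to its safe volume. Hence
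$$|v\cap\Gamma|\le2\sum_{j\text{ exposed at }v}|v\cap\Gamma_j|.$$

Let $E_j$ be the set of nodes at which $j$ first becomes exposed and fewer than $2us$ grids are exposed. The nodes of $E_j$ are disjoint. Every leaf under consideration at which $j$ is exposed lies inside one of them.

A point lies in a node of $E_j$ for fewer than $2us$ values of $j$, since all these grids are exposed at the deepest such node. By both parts of Lemma 9, the safe volume in the leaves under consideration is at most
$$2\sum_j\sum_{v\in E_j}|v\cap\Gamma_j|=O(\omega)\sum_j\sum_{v\in E_j}\psi(v)=O(us\,\omega\,\psi(X))=O(us/t)\,|\Gamma|.$$
Finally, $us/t\le1/u$. ∎

*Proof of Theorem 7.* Let $\gamma_0=1/(4K)$. Scale $X$ and $\Gamma$ by $\gamma$. Place $\lfloor1/(4K\gamma)\rfloor^d$ copies in $[0,1]^d$, with period $4K\gamma$ in each coordinate, and let $\Gamma^*$ be the union of their safe sets.

By Lemma 8, $\Gamma^*$ is partitioned into $\gamma$-bounded boxes $B$. It is the safe set of the function $x\mapsto-\min_B\mathrm{dist}_1(x,B)$, which a ReLU network computes. By Lemma 9(a), $|\Gamma^*|\ge8^{-d}e^{-o(d)}$.

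In each coordinate, an interval that meets two of the projections of the copies has at most $2/5$ of its length inside all of those projections. So a $\frac12$-safe leaf meets only one copy. Restricting the tree to that copy gives a splitting tree, in which the restricted leaf is still $\frac12$-safe.

By Lemma 11, the restricted leaves of volume greater than $\gamma^dV$ cover $O(|\Gamma^*|/u)$ in total. The other leaves of the given family cover at most
$$(d^{1/2-\kappa}/\gamma)^d\,\gamma^dV=d^{-(\kappa-3\delta)d}\le d^{-\kappa d/4}.$$
This is also $O(|\Gamma^*|/u)$, and $u\ge\ln^2d$. ∎

## Discussion

Theorems 5 and 7 locate a threshold for enumeration by input splitting. For small $\gamma$ and a budget of $(k_0/\gamma)^d$ boxes, the achievable worst-case coverage tends to $1$ when $k_0\ge C'\sqrt d$, and to $0$ when $k_0\le d^{1/2-\kappa}$. The earlier guarantee tends to $1$ only when $k_0/d\to\infty$.

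These results are asymptotic. We have not optimized the constants or run experiments, and the network given in Theorem 7 is exponentially large. The lower bound concerns a single axis-parallel tree, so it does not apply to forests or to general polytopes. Two questions remain open: whether disjoint boxes that do not come from a tree can be found at the cost of Proposition 6, and whether the factor $2^{C(d\log(1/\eta))^{2/3}}$ in Theorem 5 is necessary.
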